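# Robust algorithms for constraint satisfaction with linear side constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-Bisection is a constraint satisfaction problem with one linear side constraint. For every finite domain and every fixed number $k\ge1$ of side constraints with arbitrary coefficients, we determine which constraint languages have a robust algorithm, i.e., a polynomial-time algorithm that nearly satisfies every nearly satisfiable instance. There is one class of languages for $k=1$ and a strictly smaller one for all $k\ge2$. An error $\varepsilon$ becomes $O(\varepsilon^{1/10})$ in the first class and $O(\sqrt\varepsilon)$ in the second, and the latter order is optimal under the Small-Set Expansion Hypothesis. The algorithms are unconditional. The converse assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ for $k=1$, and that SAT is not in randomized subexponential time for $k\ge2$.

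**Key words.** graph bisection – constraint satisfaction – robust approximation algorithm – semidefinite programming

## 1. Introduction

Fix a set $D$ of $d\ge2$ values and a finite set $\Gamma$ of relations over $D$, called the language. An instance has $n$ variables $x_v\in D$ and a list of constraints with non-negative weights summing to 1. Each constraint asks a tuple of variables to lie in a relation of $\Gamma$. Writing $\operatorname{viol}(x)$ for the weight violated by $x$, we study

$$
\text{(P)}\qquad
\begin{aligned}
\text{Minimize }\ &\operatorname{viol}(x)\\
\text{subject to }\ &f_j(x):=\sum_v f_{jv}(x_v)=b_j,\quad j=1,\dots,k.
\end{aligned}
$$

The coefficients are arbitrary, and are scaled so that $\sum_v\max_a|f_{jv}(a)|\le1$. Max-Bisection is the case where $D=\{-1,1\}$, $\Gamma=\{\ne\}$, and the side constraint is $e^Tx/n=0$. Other choices give Min-Bisection, partitions with quotas in several groups, and selection under precedence and budget constraints.

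Call $x$ *$(\varepsilon,\delta)$-feasible* if $\operatorname{viol}(x)\le\varepsilon$ and $|f_j(x)-b_j|\le\delta$ for all $j$. Call $\Gamma$ *$k$-robust* if for every $\gamma>0$ there are an $\varepsilon>0$ and a randomized polynomial-time algorithm that finds a $(\gamma,\gamma)$-feasible assignment, with probability at least $2/3$, whenever an $(\varepsilon,\varepsilon)$-feasible one exists.

For Max-Bisection, Frieze and Jerrum [10] obtained the ratio .651 and Ye [22] obtained .699. Ye also examined how his bound depends on the fraction of the weight that the best bisection cuts. It is weakest when this fraction is near 1, which is the range where robustness is decided. Guruswami et al. [12] later proved Max-Bisection robust. Raghavendra and Tan [20] reduced the loss to $O(\sqrt\varepsilon)$ by conditioning a semidefinite hierarchy, a method developed further in [1, 18].

Without side constraints, the robust languages are those of bounded width, by Barto and Kozik [4] together with the hardness result in [9]. Polynomial loss is known for unique games [7] and for near-unanimity languages [8]. Guruswami and Lee [11] showed that a balance constraint changes this picture already for 2-SAT and Horn-SAT. A general approximation theory under global constraints remains open; see the discussion in [5]. We settle which languages are robust in the model (P).

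The answer is stated through the set $\langle\Gamma\rangle$ of relations obtained from $\Gamma$, equality and all unary relations by conjunction and projection. Let $a\ne b$ and $a'\ne b'$. A *link* between the ordered pairs $(a,b)$ and $(a',b')$ is a relation of $\langle\Gamma\rangle$ that is a proper subset of $\{a,b\}\times\{a',b'\}$ and contains $(a,a')$ and $(b,b')$. The link is *strict* if it has three tuples. Links divide the ordered pairs into connected *classes*. A class is *symmetric* if it contains some pair together with its reverse. Consider three conditions.

- **(C0)** Every relation of $\langle\Gamma\rangle$ is the conjunction of its projections on at most two coordinates.
- **(C1)** No strict link lies in a symmetric class.
- **(C2)** There is no strict link.

We prove that $\Gamma$ is 1-robust exactly when (C0) and (C1) hold, provided $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $k\ge2$, we prove that $\Gamma$ is $k$-robust exactly when (C0) and (C2) hold, provided

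$$
\mathrm{SAT}\notin\bigcap_{\nu>0}\mathrm{BPTIME}\big(2^{N^\nu}\big). \tag{1}
$$

For example, permutation constraints $x=\pi(y)$ satisfy all three conditions. Difference constraints $x-y\le c$ on $\{1,\dots,d\}$ satisfy (C0) and (C1) but not (C2), so they tolerate one side constraint and not two. The language of 2-SAT fails (C1).

These conditions have predecessors in exact optimization. Conditions (C0) and (C1), and the orientation of pairs used below, come from Takhanov's dichotomy for minimum-cost homomorphisms [21]; see also [16]. Conditions (C0) and (C2) parallel the dichotomy of Bulatov and Marx [6] for exact cardinality constraints. Neither algorithm is designed to tolerate violated constraints. The answers also differ: implications with one exact cardinality constraint are NP-hard [6], yet they are 1-robust.

As in [22], the rounding must serve two purposes. Variables that share a constraint have to be rounded consistently, while most pairs of variables have to be rounded almost independently, so that each $f_j$ concentrates. On a general domain there is a further difficulty. The right way to round a variable depends on which values have positive probability, and can change abruptly when a value of tiny probability appears. Our main tool is an elimination procedure that is stable under such changes and preserves all marginals exactly.

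Constants in $O(\cdot)$ depend only on $\Gamma$ and $k$ unless stated otherwise. As usual, we ignore numerical precision in solving semidefinite programs and sampling normal vectors.

## 2. The conditioning method of Raghavendra and Tan

Assume (C0). Replace each constraint of arity $r$ by its $r^2$ projections on ordered pairs of coordinates, sharing its weight equally among them. This does not increase $\operatorname{viol}(x)$, and decreases it by at most a constant factor. So we may assume that every constraint has the form $(x_u,x_v)\in R$ with $R\in\langle\Gamma\rangle$, where possibly $u=v$.

The next lemma is the method of [20, 3]. We add to it a little independent noise, in the manner of the outward rotations of [22, 23].

**Lemma 1.** *Let $0<\varepsilon,\delta<1$, and suppose that an $(\varepsilon,\delta)$-feasible assignment exists. In time $n^{\operatorname{poly}(1/\varepsilon,1/\delta)}$ one can compute distributions $p_v$ on $D$, and couplings $p_{uv}$ of $p_u$ and $p_v$ with $p_{vv}$ diagonal, such that:*

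*(a) the matrix $X$ with blocks $X_{uv}=p_{uv}-p_up_v^T$ is positive semidefinite;*

*(b) the weighted average of $p_{uv}(D^2\setminus R)$ over the constraints is $O(\varepsilon)$;*

*(c) $\big|\sum_v f_{jv}^Tp_v-b_j\big|=O(\delta)$ for every $j$;*

*(d) if finitely many independent samples are drawn from $N(0,X)$, and each $\hat x_v$ is a function of their $v$-blocks only, then $\operatorname{Var}f_j(\hat x)=O(\delta^2)$ for every $j$.*

*Proof.* Consider consistent local distributions on all sets of at most $\ell$ variables. Require that, after conditioning on the values of any $\ell-2$ or fewer variables, the covariance matrix of the indicators of the events $x_v=a$ is positive semidefinite. This is a semidefinite program of size $n^{O(\ell)}$. Minimize the formal expectation of

$$
\Psi=\operatorname{viol}(x)/\varepsilon+\sum_j(f_j(x)-b_j)^2/\delta^2 .
$$

The optimum is at most $k+1$.

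Put $\sigma=\min(\varepsilon,\delta)$. Choose a probability distribution $\mu$ on the variables with $\max_a|f_{jv}(a)|\le k\mu_v$ for all $j,v$. First condition on the at most $\delta^{-2}$ *heavy* variables, those with $\mu_v>\delta^2$. Then condition on further variables drawn one at a time from $\mu$.

Each step lowers the average conditional entropy by the average conditional mutual information of a pair. Hence that information is at most $(\ln d)/L$ at one of the first $L$ steps. By Pinsker's and Markov's inequalities, for a suitable $L=O(\sigma^{-2}\delta^{-4})$ some conditioning gives $\Psi$ formal expectation at most $3(k+1)$ and satisfies

$$
\sum_{u\ne v}\mu_u\mu_v\|X_{uv}\|\le\sigma\delta^2/d, \tag{2}
$$

in the spectral norm. We take $\ell=L+\lceil\delta^{-2}\rceil+2$ and find this conditioning by enumeration. It satisfies (a), (b) and (c).

Now, in the local distributions, resample each variable that is not heavy uniformly and independently with probability $\sigma$. This multiplies $X$ by $(1-\sigma)^2$ and adds a positive semidefinite block-diagonal matrix. So (a), (b), (c) and (2) persist.

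If $v$ is not heavy, then $p_v\ge\sigma/d$, and so $X_{vv}\succeq(\sigma/d)I$ on vectors with zero sum. For two such variables, any linear functions of the $u$-blocks and of the $v$-blocks have correlation at most $d\|X_{uv}\|/\sigma$. For jointly normal vectors, arbitrary functions cannot be more correlated than the best linear ones [15]. If $v$ is heavy, its blocks vanish and $\hat x_v$ is constant. Therefore

$$
\operatorname{Var}f_j(\hat x)\le k^2\sum_{v\text{ not heavy}}\mu_v^2+k^2\sum_{u\ne v}\mu_u\mu_v\frac{d\|X_{uv}\|}{\sigma}\le2k^2\delta^2 .\qquad\square
$$

## 3. Components and blocks

In Sects. 3–6 we assume (C0) and (C1). Note that (C2) implies (C1).

We give each ordered pair of distinct values a *type*, which is $<$, $>$ or neutral. If (C2) holds, all pairs are neutral. Otherwise the pairs in symmetric classes are neutral. The remaining classes come in mutually reversed couples, and in each couple we give one class the type $<$ and the other the type $>$. The relation $<$ need not be transitive.

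By restricting to a $2\times2$ box, we see that every binary $R\in\langle\Gamma\rangle$ obeys the rule

$$
(a,a'),(b,b')\in R,\ \ (a,b')\notin R\ \Longrightarrow\ \operatorname{type}(a,b)=\operatorname{type}(a',b'). \tag{3}
$$

If in addition $(b,a')\in R$, then the link is strict and this type is not neutral.

Write $A<B$ if $a<b$ for all $a\in A$, $b\in B$. A non-empty set $S\subseteq D$ is *indecomposable* if it has no partition into two non-empty sets $A<B$. Equivalently, it is strongly connected in the digraph that has an arc from $a$ to $b$ unless $a>b$. Thus every $S$ splits uniquely into indecomposable *components*, which are linearly ordered by $<$. We call $S$ a *chain* if all its components are singletons.

We view a relation $R\subseteq S\times S'$ as a bipartite graph. It is *subdirect* if it has no isolated node, and *full* if it equals $S\times S'$.

**Lemma 2.** *Let $S$ be indecomposable, and let $R\in\langle\Gamma\rangle$ be subdirect and connected on $S\times S'$. Then $R$ is full.*

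*Proof.* Suppose not. Repeatedly replacing $R$ by $R\circ R^{-1}$ eventually gives the full relation on $S$. Stop one step earlier. We may then assume that $R$ is not full, but that any two elements of $S$ have a common neighbor. Choose $a'$ whose neighborhood $A$ is not all of $S$.

Let $b\notin A$. By (3), $\operatorname{type}(b,a)=\operatorname{type}(b',a')$ for every $a\in A$ and every neighbor $b'$ of $b$. Taking for $b'$ a common neighbor of $b$ and an element of $A$ shows that this type is not neutral. Taking a common neighbor of two elements outside $A$ shows that it does not depend on $b$. So $A<S\setminus A$ or $S\setminus A<A$, a contradiction. $\square$

An equivalence relation is *proper* if it has at least two equivalence classes.

**Lemma 3.** *If $S$ is indecomposable and $|S|\ge2$, then $\langle\Gamma\rangle$ contains a proper equivalence on $S$ that is coarser than all the other proper ones in $\langle\Gamma\rangle$.*

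*Proof.* Equality is proper, and joins are obtained by repeated composition. So it suffices to show that two proper equivalences $\alpha,\beta\in\langle\Gamma\rangle$ have a proper join.

Otherwise $\alpha\circ\beta$ is connected, hence full by Lemma 2. Take two equivalence classes $A_0,A_1$ of $\alpha$ and two equivalence classes $B_0,B_1$ of $\beta$, and choose $s_{ij}\in A_i\cap B_j$. Then $\alpha$ links $(s_{00},s_{11})$ with $(s_{01},s_{10})$, and $\beta$ links it with $(s_{10},s_{01})$. So its class is symmetric. But the relation

$$
\exists z\in\{s_{00},s_{01},s_{11}\}:\ (x,z)\in\alpha,\ (z,y)\in\beta,
$$

restricted to $\{s_{00},s_{11}\}^2$, is a strict link of that pair with itself. This contradicts (C1). $\square$

The equivalence classes of the relation in Lemma 3 are the *blocks* of $S$.

**Lemma 4.** *Let $R\in\langle\Gamma\rangle$ be subdirect on $S\times S'$. Let $K$ and $K'$ be components of $S$ and $S'$ that are joined by an edge. Then either $K\times K'\subseteq R$, or both have at least two elements and their blocks can be paired so that every edge meeting $K$ or $K'$ joins two paired blocks.*

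*Proof.* Write $N(\cdot)$ for neighborhoods. If $R$ is full on both $K\times N(K)$ and $N(K')\times K'$, then $K\subseteq N(K')$ and so $K\times K'\subseteq R$. By symmetry, we may therefore assume that $R$ is not full on $K\times K^*$, where $K^*=N(K)$.

By Lemma 2, this restriction of $R$ has connected pieces $(A_i,A_i')$, $i=1,\dots,r$, with $r\ge2$. By (3) and connectivity, for $i\ne j$ all pairs in $A_i\times A_j$ and $A_i'\times A_j'$ have one common type. The resulting digraph on $\{1,\dots,r\}$ is strongly connected because $K$ is. Hence $K^*$ is indecomposable.

Suppose that some $a\notin K$ has a neighbor in $A_i'$. The element $a$ lies entirely below or entirely above $K$. By (3), $A_i$ then lies entirely below or entirely above the rest of $K$, which is impossible. So $N(K^*)=K$.

It follows from (3) that the neighbors of the elements below $K$ lie below $K^*$, and that the neighbors of the elements above $K$ lie above $K^*$. These two sets of neighbors are thus disjoint, and (3) also puts the first below the second. So $K^*$ is a component, and $K^*=K'$.

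The partition into the $A_i$ is a proper equivalence in $\langle\Gamma\rangle$, so every block of $K$ is a union of sets $A_i$. Hence $R$ carries the blocks of $K$ to a proper equivalence on $K'$ that belongs to $\langle\Gamma\rangle$, and this refines the blocks of $K'$. The same holds in the opposite direction, so the blocks are paired. $\square$

Let $K$ be indecomposable with $|K|\ge2$, and let $K_0\subseteq K$ meet every block of $K$. Lemma 4, applied to the relation "lie in the same block of $K$" on $K\times K_0$, gives:

$$
K_0\text{ is indecomposable, and its blocks are the traces of the blocks of }K. \tag{4}
$$

## 4. A rounding by elimination and its analysis

Let $(\Omega,\lambda)$ be a finite probability space whose points have positive mass. Let $W_\tau(E)$, for $\tau\ge0$ and $E\subseteq\Omega$, be the centered Gaussian process with

$$
\mathrm{Ex}[W_\tau(E)W_{\tau'}(F)]=\min(\tau,\tau')\big(\lambda(E\cap F)-\lambda(E)\lambda(F)\big).
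$$

Let $Z$ be an independent standard Brownian motion. For a time interval $I$, let $g_I(E)$ and $z_I$ be the increments of $W(E)$ and $Z$ over $I$, scaled to variance 1. Let $\Phi$ be the standard normal distribution function.

A *labeling* $x$ maps an event $E\subseteq\Omega$ onto a set $S\subseteq D$. Given a starting time $\tau$, we define a random function $Q=Q(x,\tau)$ from $\Omega$ to $\mathbb R^D$. It vanishes outside $E$, and its values on $E$ are probability distributions.

1. If $S=\{a\}$, then $Q$ is the point mass at $a$ throughout $E$.
2. If $S$ has several components, treat the preimage of each one separately, starting at time $\tau$.
3. Otherwise let $E_1,\dots,E_r$ be the preimages of the blocks of $S$. Put
$$
m=\lambda(E),\quad m_i=\lambda(E_i),\quad q=\min_i m_i,\quad I=[\tau,\tau+q],\quad J=[\tau+2q,\tau+3q].
$$
   - Call $i$ *eligible* if $m_i\le(1+\Phi(z_I))q$. Choose the eligible $i$ with the least $g_I(E_i)$.
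   - If $\Phi(g_J(E_i))<m_i/m$, *keep* the block by setting $F=E_i$. Otherwise *delete* it by setting $F=E\setminus E_i$.
   - On $F$, let $Q=Q(x|_F,\tau+4q)$. On $E\setminus F$, let $Q$ be the $\lambda$-average of that function over $F$.

The chosen block always has mass at most $2q$. So light blocks are decided first, and they are usually deleted before they can affect the heavy ones.

Put $w=\int Q\,d\lambda$ and $\|Q\|=\int\|Q(\omega)\|_1\,d\lambda$. Let $T$ be the support of $w$.

**Lemma 5.** *The set $T$ is a chain. The value $Q(\omega)$ depends on $\omega$ only through $x(\omega)$, and it is the point mass at $x(\omega)$ if $x(\omega)\in T$. Moreover, $\mathrm{Ex}[w_a\mid Z]=\lambda(x=a)$ for all $a$.*

*Proof.* We use induction on $|S|$. The first two statements follow directly from the construction. In step 3, given $Z$ and the chosen block, each of the two possible events $F$ occurs with probability $\lambda(F)/m$. The vector $w$ is then $m/\lambda(F)$ times the corresponding vector for $x|_F$, and the latter uses only later increments. The two factors cancel. $\square$

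**Lemma 6.** *Let $R\in\langle\Gamma\rangle$, and let $x,y$ be labelings of the same event $E$ with $(x(\omega),y(\omega))\in R$ throughout $E$. Then, for every $\omega\in E$, the distributions $Q(x,\tau)(\omega)$ and $Q(y,\tau)(\omega)$ have a coupling supported in $R$.*

*Proof.* We use induction on $|E|$. The restriction of $R$ to the two images is subdirect. Let $K,K'$ be the components containing $x(\omega),y(\omega)$. The two distributions are supported in $K$ and $K'$, so we are done if $K\times K'\subseteq R$.

Otherwise, by Lemma 4, the blocks of $K$ and of $K'$ have the same preimages. Hence both runs of step 3 select the same $F$. For $\omega\in F$ the induction hypothesis applies. For $\omega\notin F$, average over $F$ the couplings that it provides. $\square$

We next prove that the procedure is stable. Let $Y,Y'$ be jointly normal standard variables with $\mathrm{Ex}(Y-Y')^2\le\beta^2$, and let $\alpha,\alpha'\in[0,1]$. Then

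$$
\Pr\big[\text{exactly one of }\Phi(Y)<\alpha,\ \Phi(Y')<\alpha'\text{ holds}\big]\le|\alpha-\alpha'|+O(\beta\sqrt\alpha). \tag{5}
$$

Indeed, rotate $Y$ into $Y'$ through an angle $\vartheta=O(\beta)$. By Rice's formula, the expected number of crossings of the level $h=\Phi^{-1}(\alpha)$ is $(\vartheta/\pi)e^{-h^2/2}$, and $e^{-h^2/2}=O(\sqrt{\Phi(h)})$.

For the induction we let different components start at different times. A *state* is a labeling together with a starting time for each of its labels, constant on components. Two states are *$\varepsilon$-close* if their labelings differ on an event of mass at most $\varepsilon$, and the times of every common label differ by at most $\varepsilon$. Here "undefined" counts as an additional value.

**Lemma 7.** *If two states are $\varepsilon$-close and are run with the same $W$ and $Z$, then $\mathrm{Ex}\|Q-Q'\|=O(\sqrt\varepsilon)$.*

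*Proof.* Assume $\varepsilon\le1$. Let the labelings be $x,x'$, with images $S,S'$. We use induction on $|S|+|S'|$, the empty case being trivial. The constant may grow at each of the at most $2d$ levels.

*Case 1: some component with at least two labels has $q\le10\varepsilon$.* Say it belongs to $x$. For each $i$ with $m_i\le2q$, let $y_i$ be the state obtained by removing $E_i$ and advancing the rest of this component by time $4q$.

If the chosen block $i$ is deleted, then $\|Q-Q(y_i)\|=m_i\le2q$. The chosen block is kept with probability at most $2q/m$, and then $\|Q-Q(y_i)\|\le2m$. Hence

$$
\mathrm{Ex}\|Q-Q'\|\le6q+\sum_{i:\,m_i\le2q}\mathrm{Ex}\|Q(y_i)-Q'\|.
$$

Each $y_i$ has fewer labels than $x$ and is $41\varepsilon$-close to the second state. So the induction hypothesis gives the bound.

*Case 2: all blocks of all non-singleton components have mass above $10\varepsilon$.* Then every such block meets $S\cap S'$. By (4), the non-singleton components of $S$ and their blocks correspond bijectively to those of $S\cap S'$. The same is true for $S'$. Preimages of corresponding blocks differ only where $x\ne x'$.

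The singleton components contribute $O(\varepsilon)$ to $\|Q-Q'\|$. So it suffices to treat one pair of corresponding non-singleton components.

The numbers $m,m_i,q,\tau$ differ from their primed versions by at most $\varepsilon$. Since $q>10\varepsilon$, both of $I,I'$ end before either of $J,J'$ begins, and both of $J,J'$ end before either recursive call begins. These three stages therefore use independent randomness.

Put $\beta=\sqrt{\varepsilon/q}$. We have $m_i(1-m_i)\ge q/2$, and corresponding events and intervals have symmetric differences of size $O(\varepsilon)$. So corresponding standard normal variables in the two runs are at $L^2$-distance $O(\beta)$.

By (5), the two eligible sets differ with probability $O(\beta)$. Disjoint events are negatively correlated, so each difference $g_I(E_i)-g_I(E_j)$ has variance at least 2. By (5) again, its sign differs between the runs with probability $O(\beta)$. Thus the runs choose different blocks with probability $O(\beta)$.

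*Suppose they choose different blocks.* With probability $O(q/m)$ one of them keeps its block, and then $\|Q-Q'\|=O(m)$. Otherwise both delete blocks of mass $O(q)$. The remaining states are then $O(q)$-close and have fewer labels. By induction, the conditional expectation of $\|Q-Q'\|$ is $O(\sqrt q)$. This case contributes $O(\beta\sqrt q)=O(\sqrt\varepsilon)$.

*Suppose they choose the same block.* By (5), one keeps it and the other deletes it with probability

$$
O\big(\varepsilon/m+\beta\sqrt{q/m}\big)=O\big(\sqrt{\varepsilon/m}\big).
$$

The distance is then $O(m)$, so this contributes $O(\sqrt\varepsilon)$.

There remain the two outcomes in which the runs select corresponding events $F,F'$. Each has conditional probability at most $\lambda(F)/m$. Let $\Delta$ be the distance between the results of the two recursive calls. Their states are $5\varepsilon$-close, so $\mathrm{Ex}\,\Delta=O(\sqrt\varepsilon)$ by induction. Their averages over $F$ and $F'$ differ by at most $(\Delta+\varepsilon)/\lambda(F)$. Therefore

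$$
\|Q-Q'\|\le\frac{m}{\lambda(F)}\,(2\Delta+3\varepsilon),
$$

and each of these outcomes contributes $O(\sqrt\varepsilon)$. $\square$

**Lemma 8.** *Let $x,y$ be labelings of all of $\Omega$, let $R\in\langle\Gamma\rangle$, and put $\varepsilon=\lambda((x,y)\notin R)$. There is a random $\Delta\ge0$ with $\mathrm{Ex}\,\Delta=O(\sqrt\varepsilon)$, and there are couplings $\pi_\omega$ of $Q(x,0)(\omega)$ and $Q(y,0)(\omega)$, such that*

$$
\int\pi_\omega(D^2\setminus R)\,d\lambda\le\Delta .
$$

*Proof.* Let $E$ be the event that $(x,y)\in R$. Apply Lemma 6 to $x|_E$ and $y|_E$, and adjust the two marginals of each coupling by maximal couplings. Outside $E$ use any coupling. The inequality holds with

$$
\Delta=\varepsilon+\|Q(x,0)-Q(x|_E,0)\|+\|Q(y,0)-Q(y|_E,0)\|,
$$

and Lemma 7 bounds the expectation. $\square$

To round the solution of Lemma 1, generate one Brownian motion $W$ in $\mathbb R^{nd}$ with covariance matrix $X$, and one $Z$. For each variable $v$, run the procedure from time 0 on the identity labeling of the support of $p_v$, using the $v$-block of $W$. Denote the results by $Q_v,w_v,T_v$.

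For each $v$, the possible interval endpoints form a set of bounded size that is determined by $p_v$. So $O(n)$ independent samples from $N(0,X)$ suffice, and Lemma 1(d) applies conditionally on $Z$.

For a constraint on $(u,v)$, the two runs have the same joint law as the runs on the two coordinate labelings of the support of $p_{uv}$. Hence Lemma 8 applies to every constraint. By Lemma 1(b) and the concavity of the square root,

$$
\text{the weighted average of }\mathrm{Ex}\,\Delta\text{ over the constraints is }O(\sqrt\varepsilon). \tag{6}
$$

## 5. An $O(\sqrt\varepsilon)$-method for several side constraints

Suppose that (C2) holds. All pairs are neutral, so each chain $T_v$ consists of one value. We take this value as $\hat x_v$.

If a constraint is violated, then its $\Delta$ is at least 1. So (6) gives $\mathrm{Ex}[\operatorname{viol}(\hat x)]=O(\sqrt\varepsilon)$. By Lemma 5, the conditional law of $\hat x_v$ given $Z$ is exactly $p_v$. Parts (c) and (d) of Lemma 1 then give $\mathrm{Ex}(f_j(\hat x)-b_j)^2=O(\delta^2)$. Markov's inequality yields:

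**Theorem 1.** *Let $\Gamma$ satisfy (C0) and (C2), and fix $k$. There is a randomized algorithm, with running time $n^{\operatorname{poly}(1/\varepsilon,1/\delta)}$, that finds an $(O(\sqrt\varepsilon),O(\delta))$-feasible assignment with probability at least $2/3$ whenever an $(\varepsilon,\delta)$-feasible one exists.*

When every value must be used exactly $n/d$ times, the side constraints can be met exactly by swapping as in [10]. Take $\delta=\varepsilon$. From each overused value, move the surplus variables of least weighted degree to underused values. They form an $O(\delta)$ fraction of the variables with that value, so they touch constraints of weight $O(\delta)$. For $\Gamma=\{\ne\}$ on two values, this recovers the bound of [20] for Max-Bisection.

## 6. An $O(\varepsilon^{1/10})$-method for one side constraint

Now assume only (C0) and (C1). Let $k=1$, write the side constraint as $f(x)=b$, and take $\delta=\varepsilon$. We still have to choose one value from each chain $T_v$.

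A threshold common to all variables is the usual way to respect order constraints; see, e.g., [17]. Here it is not enough, because $f$ may jump past $b$ as the threshold moves. We spread out the jumps by a small Gaussian perturbation. Put

$$
\gamma=\varepsilon^{1/10},\qquad\eta=\gamma^3 .
$$

We may assume $\gamma<1/4$.

Draw one more independent sample $G\sim N(0,X)$. Let $T_v=\{a_1<\dots<a_r\}$. For $0\le i\le r$, let $\varphi_i(a)$ be the mass that $Q_v(a)$ gives to $\{a_1,\dots,a_i\}$, and put

$$
c(\varphi_i)=\sum_a\varphi_i(a)\big(p_v(a)+\eta\,G_{v,a}\big),
$$

the sum being over the support of $p_v$. Then $c(\varphi_0)=0$ and $c(\varphi_r)=1$. For $t\in[\gamma,1-\gamma]$, define $\hat x^{\,t}_v=a_i$, where $i$ is the least index with $c(\varphi_i)\ge t$.

Call $v$ *good* if $w_v(a)\le p_v(a)/\gamma$ for all $a$. By Lemma 5 and Markov's inequality, $v$ is good with probability at least $1-d\gamma$.

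**Lemma 9.** *Fix $W$, $Z$ and any $t\in[\gamma,1-\gamma]$. If both variables of a constraint are good, then $\hat x^{\,t}$ violates it with probability $O(\gamma+\Delta/\gamma^4)$ over the choice of $G$.*

*Proof.* Let the constraint be $(x_u,x_v)\in R$. Denote the two chains by $(a_i)$ and $(a'_j)$, and their cumulative functions by $\varphi_i$ and $\psi_j$. We regard all of these as functions on the support of $\lambda=p_{uv}$.

By (3), the set $L=R\cap(T_u\times T_v)$ is closed under coordinatewise minimum and maximum. Fix $(a_i,a'_j)\notin R$. We claim that $L$ misses one of the following four sets of pairs $(s,s')$:

$$
\{s=a_i\},\qquad\{s'=a'_j\},\qquad\{s\ge a_i,\ s'\le a'_j\},\qquad\{s\le a_i,\ s'\ge a'_j\}.
$$

Indeed, if $P_1,\dots,P_4\in L$ were in these sets, then $(a_i,a'_j)=(P_1\wedge P_3)\vee(P_2\wedge P_4)$ would be in $L$.

The set that is missed has probability at most $\Delta$ under the couplings of Lemma 8. According to the four cases, let $(\varphi,\varphi')$ be

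$$
(\varphi_{i-1},\varphi_i),\qquad(\psi_{j-1},\psi_j),\qquad(\varphi_{i-1},\psi_j),\qquad(\psi_{j-1},\varphi_i).
$$

In each case $\int(\varphi'-\varphi)^+d\lambda\le\Delta$, and the output $(a_i,a'_j)$ requires $c(\varphi)<t\le c(\varphi')$.

Put $A=\int|\varphi-\varphi'|\,d\lambda$. The normal variable $c(\varphi)-c(\varphi')$ has mean at least $A-2\Delta$ and variance at most $\eta^2A$. So, for a standard normal $Y$,

$$
c(\varphi)-c(\varphi')\ge A-2\Delta-\eta\sqrt A\,|Y|\ge-2\Delta-\eta^2Y^2/4 .
$$

We have $Y^2\le1/\gamma$ except with probability $\gamma$. Outside this exceptional event, the output $(a_i,a'_j)$ requires

$$
|c(\varphi)-t|\le\rho:=2\Delta+\gamma^5. \tag{7}
$$

It remains to show that (7) has probability $O(\rho/\gamma^4)$. We may assume $\rho\le\gamma/4$.

Suppose first that $\int\varphi\,d\lambda\in[\gamma/2,1-\gamma/2]$. By goodness, the values of the chain on each side of the cut defining $\varphi$ have $\lambda$-mass at least $\gamma^2/2$. By Lemma 5, $\varphi$ equals 1 on one side and 0 on the other. So $\varphi$ has variance at least $\gamma^2/4$, and $c(\varphi)$ has standard deviation at least $\gamma^4/2$. This gives the bound.

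Otherwise the interval in (7) is at distance at least $\gamma/4$ from the mean of $c(\varphi)$. At that distance a normal density is $O(1/\gamma)$, whatever its variance, and the bound holds again.

Summing over the at most $d^2$ pairs $(i,j)$ proves the lemma. $\square$

We now choose the threshold. Put $H(t)=\mathrm{Ex}[f(\hat x^{\,t})\mid Z]$. Given $W$ and $Z$, each $c(\varphi_i)$ with $0<i<r$ has positive variance. Hence $H$ is continuous.

If $\eta$ were 0 and $t$ were uniform on $[0,1]$, then $\hat x^{\,t}_v$ would have law $p_v$ given $Z$, by Lemma 5. The perturbation changes the output only when $t$ lies between a cumulative mass and its perturbed value, which has probability $O(\eta)$. Restricting $t$ to $[\gamma,1-\gamma]$ changes the law by $O(\gamma)$. With Lemma 1(c), the average of $H$ over $[\gamma,1-\gamma]$ is therefore $b+O(\gamma)$.

Let $t^*$ be the least point at which $H$ equals this average. It depends only on $Z$. Lemma 1(d) gives

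$$
\mathrm{Ex}\big(f(\hat x^{\,t^*})-b\big)^2=O(\gamma^2).
$$

Since $t^*$ is independent of $G$, Lemma 9 and (6) give

$$
\mathrm{Ex}[\operatorname{viol}(\hat x^{\,t^*})]=O\big(\gamma+\sqrt\varepsilon/\gamma^4\big)=O(\gamma).
$$

The algorithm need not compute $t^*$. There are only $O(n)$ different assignments $\hat x^{\,t}$, and it returns one that minimizes $\max(\operatorname{viol},|f-b|)$. We have proved:

**Theorem 2.** *Let $\Gamma$ satisfy (C0) and (C1), and let $k=1$. There is a randomized algorithm, with running time $n^{\operatorname{poly}(1/\varepsilon)}$, that finds an $(O(\varepsilon^{1/10}),O(\varepsilon^{1/10}))$-feasible assignment with probability at least $2/3$ whenever an $(\varepsilon,\varepsilon)$-feasible one exists.*

## 7. The classification

We use the following published results.

**(H1)** For some $\xi>0$, it is NP-hard to distinguish satisfiable instances of positive 1-in-3-SAT from those in which every assignment violates at least a fraction $\xi$ of the triples. This is a consequence of the PCP theorem; see [13].

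**(H2)** (Khot's quasi-random PCP [14].) For every $\nu>0$ there are constants $r$ and $\alpha_1>\alpha_0$, and a randomized reduction from SAT to regular $r$-uniform hypergraphs running in time $2^{O(N^\nu)}$, such that the following holds with high probability. If the formula is satisfiable, some set of half the nodes contains at least a fraction $\alpha_1$ of the edges. Otherwise every such set contains at most a fraction $\alpha_0$.

**(H3)** (Raghavendra, Steurer and Tulsiani [19].) Under the Small-Set Expansion Hypothesis there is a $c>0$ such that, for arbitrarily small $\varepsilon$, the following two cases of a weighted graph are NP-hard to distinguish. Either some set of half the volume cuts at most a fraction $\varepsilon$ of the weight, or every set with between $1/10$ and $9/10$ of the volume cuts at least a fraction $c\sqrt\varepsilon$.

Our gadgets are of the kind customary for valued constraints [16, 21]. A *gadget* is a set of $\Gamma$-constraints together with an integer cost $h(z)=\sum_v h_v(z_v)$ that is non-negative on all their solutions. It *expresses* the relation formed by its zero-cost solutions on a chosen tuple of terminals.

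Every relation of $\langle\Gamma\rangle$ is expressible, since $h$ can count the violated unary constraints. Expressible relations are closed under conjunction and projection. The minimizers of a separable integer cost $h'$ over a non-empty expressible relation are also expressible: use the cost $Mh+h'-\min h'$ with $M$ large.

**Lemma 10.** *If (C0) or (C1) fails, then the relation "exactly one of the three is $a$" is expressible on some two-element set $\{a,b\}$.*

*Proof.* Take a strict link between $(a,b)$ and $(a',b')$. One of the costs $\pm(\mathbf 1[x=a]-\mathbf 1[y=a'])$ removes its third tuple. So every link yields the bijection $a\mapsto a'$, $b\mapsto b'$. By composition, this bijection is expressible for any two pairs of one class.

Suppose that (C1) fails. The bijections carry the strict link to $\{a,b\}^2$, and they also allow $a$ and $b$ to be exchanged in either coordinate. So "not both are $a$" is expressible. Impose it on a triangle and maximize the number of $a$'s.

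Suppose that (C0) fails, and let $R$ be a counterexample of least arity, which is at least 3. There is a tuple outside $R$ whose binary projections lie in those of $R$. By minimality, for each $i$ it can be moved into $R$ by changing only its $i$th coordinate. Name the old value of each coordinate 0 and the new value 1.

Restrict the first three coordinates to these values and fix the others at 0. The resulting relation contains $100$, $010$ and $001$, but not $000$. Fixing any one of its coordinates at 0 links the pair $(0,1)$ in a second coordinate with $(1,0)$ in the third. Hence all six ordered pairs lie in one class. Minimize the number of 1's, and use the bijections to carry the three coordinates to the same two values. $\square$

Consider an instance made of equally weighted copies of one gadget, which share only terminals. Let $L=\sum_v\max_a|h_v(a)|$. For an assignment, let $\bar h$ be the average cost of a copy, and let $\beta$ be the fraction of copies containing a violated constraint. Then $\beta=O(\operatorname{viol}(x))$. Every copy has cost at least $-L$. A copy with no violated constraint has non-negative cost, and has cost at least 1 if its terminals are outside the expressed relation. Therefore

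$$
\bar h\ge-L\beta,\qquad \text{fraction of copies with terminals outside the relation}\ \le\ \bar h+(L+1)\beta. \tag{8}
$$

**Lemma 11.** *Suppose that (C0) or (C1) fails, and let $k=1$. For some $\gamma>0$, it is NP-hard to distinguish instances that have a $(0,0)$-feasible assignment from those that have no $(\gamma,\gamma)$-feasible one.*

*Proof.* Replace every triple in (H1) by the gadget of Lemma 10, and impose $\bar h/L=0$. A satisfiable formula gives a $(0,0)$-feasible assignment. By (8), a $(\gamma,\gamma)$-feasible assignment satisfies all but a fraction $O(\gamma)$ of the triples, if we read $a$ as true and every other value as false. $\square$

**Lemma 12.** *Assume (1). If (C2) fails, then $\Gamma$ is not 2-robust.*

*Proof.* Take a strict link. Name the two values in each coordinate true and false, so that the link reads $y\Rightarrow x$. Fix $\nu>0$ and take the hypergraph of (H2). Introduce a variable $x_v$ for each node, a variable $y_e$ for each edge, and a gadget for $y_e\Rightarrow x_v$ whenever $v\in e$.

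Let $\bar x$ and $\bar y$ be the fractions of true variables of the two kinds. Round $\alpha_1$ up to a fraction $\alpha$ that corresponds to a whole number of edges. Fix $M>2r/(\alpha_1-\alpha_0)$ and impose

$$
\bar x=\frac12,\qquad\frac{\bar y-M\bar h}{1+ML}=\frac{\alpha}{1+ML}.
$$

A satisfiable formula gives a $(0,0)$-feasible assignment.

Conversely, take a $(\gamma,\gamma)$-feasible assignment. In the rest of this proof, constants may depend on $\nu$. The second side constraint and (8) give

$$
\bar y\ge\alpha_1-O(\gamma),\qquad\bar h\le1/M+O(\gamma).
$$

By (8) again, at most a fraction $r/M+O(\gamma)$ of the edges have a failed implication. So the true nodes contain at least a fraction $\alpha_1-r/M-O(\gamma)$ of the edges. By regularity, adjusting this set to exactly half the nodes loses only $O(\gamma)$. For small $\gamma$ the remaining fraction exceeds $\alpha_0$.

Thus 2-robustness would put SAT in randomized time $2^{O(N^\nu)}$ for every $\nu>0$, contrary to (1). $\square$

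**Lemma 13.** *Let $\Gamma$ satisfy (C0) and (C2), and contain a relation that is not a product of unary relations. Let $k\ge2$. Under the Small-Set Expansion Hypothesis there is a $c'>0$ such that, for arbitrarily small $\varepsilon$, it is NP-hard to distinguish instances that have an $(\varepsilon,0)$-feasible assignment from those that have no $(c'\sqrt\varepsilon,c'\sqrt\varepsilon)$-feasible one.*

*Proof.* By (C0), the projection of that relation on some two distinct coordinates is not a product. By (C2), it restricts to a bijection on some box $\{a,b\}\times\{a',b'\}$. Composing this bijection with its inverse gives a gadget for equality on $\{a,b\}$ with two distinct terminals. Its cost counts only violated unary constraints.

Put a copy on every edge of the graph in (H3), weighted as that edge is. Require that $\bar h/L=0$, and that the nodes with value $a$ have half the volume.

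In the first case of (H3), all unary constraints can be respected, and only the copies on cut edges contain violated constraints. This gives an $(\varepsilon,0)$-feasible assignment. By the weighted form of (8), a $(c'\sqrt\varepsilon,c'\sqrt\varepsilon)$-feasible assignment gives a nearly balanced cut of weight $O(c'\sqrt\varepsilon)$. For small $c'$ this is impossible in the second case. $\square$

Trivial side constraints can always be added, so hardness for one value of $k$ carries over to all larger values. Theorems 1 and 2 and Lemmas 11–13 now give the main result.

**Theorem 3.** *Let $\Gamma$ be a finite language over a finite domain.*

*(i) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $\Gamma$ is 1-robust if and only if it satisfies (C0) and (C1).*

*(ii) Assume (1), and let $k\ge2$. Then $\Gamma$ is $k$-robust if and only if it satisfies (C0) and (C2).*

*The "if" parts need no assumption, and hold with losses $O(\varepsilon^{1/10})$ and $O(\sqrt\varepsilon)$ respectively. Under the Small-Set Expansion Hypothesis, improving the order $\sqrt\varepsilon$ in (ii) is NP-hard unless every relation of $\Gamma$ is a product of unary relations.*

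## 8. Final remarks

The three conditions can be checked by a finite computation. A relation with $s$ tuples belongs to $\langle\Gamma\rangle$ exactly when it is preserved by all $s$-ary operations that preserve $\Gamma$ and always return one of their arguments. Links have at most three tuples. By the Baker–Pixley theorem [2], (C0) says that one of these operations is a majority operation. So it suffices to enumerate ternary operations on $D$.

Under the assumptions of Theorem 3, the conditioned semidefinite relaxation gives a robust algorithm whenever any polynomial-time method does. A language that tolerates two side constraints also tolerates any fixed number.

Our hardness proofs use coefficients that vary from one variable to another. We do not classify the narrower model in which the only side constraints prescribe how often each value is used, although Theorem 1 applies to it. Our results concern nearly satisfiable instances, and do not improve the worst-case ratio for Max-Bisection. We do not know whether the exponent $1/10$ can be raised to $1/2$, or whether (1) can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
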